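# Dictatorship in random assignment with multi-unit demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random assignment of $nc$ objects to $n\ge2$ agents who rank the objects strictly and receive $c$ each. Efficiency and strategyproofness with respect to stochastic dominance (SD) are known to conflict with exact fairness. We drop fairness and ask which SD-efficient rules remain. For two agents and $c\ge4$, weak SD-strategyproofness implies that one agent can obtain any bundle up to a fraction of a single object, whatever the other reports. Consequently, for any $n$ and $c\ge4$, it rules out even weak SD envy-freeness. For any $n$ and $c\ge2$, lexicographic strategyproofness implies that one agent can take any other agent's favourite bundle whenever the others' favourite bundles are disjoint. For any $n$ and $c\ge3$, SD-strategyproofness leaves exactly the sequential dictatorships, so the rule never randomizes. None of the results assumes anonymity, neutrality or non-bossiness.

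## 1 Introduction

When courses, shifts or players are allocated without money, each agent usually receives several objects, and lotteries are used to treat the agents fairly. If each agent receives one object, the probabilistic serial rule is SD-efficient, SD envy-free and weak SD-strategyproof (Bogomolnaia and Moulin, 2001).

Kojima (2009) showed that these three properties are incompatible under multi-unit demands. Aziz (2014) replaced envy-freeness by anonymity and neutrality, and asked whether neutrality is needed. Aziz and Kasajima (2017) proved that equal treatment of equals is incompatible with SD-efficiency and SD-strategyproofness.

Each of these theorems excludes an exact form of fairness. They leave room for weighted lotteries, for rules in which different agents have priority over different objects, and for rules that are fair up to a few objects. A designer needs to know whether such compromises exist, or whether one agent must simply choose first.

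More is known about deterministic rules. Pápai (2001), Ehlers and Klaus (2003), Hatfield (2009), and Hosseini and Larson (2019) characterize sequential dictatorships on various domains of preferences over bundles. They assume group strategyproofness or *non-bossiness*, which forbids an agent to change the outcome without changing his own bundle. Babaioff and Manaker Morag (2024) replace efficiency by neutrality, and list the removal of non-bossiness as a research direction. Amanatidis et al. (2017) describe all truthful deterministic rules for two additive agents. Coreno and Balbuzanov (2022) and Chernulich and Yenmez (2026) obtain negative results on weak strategyproofness for deterministic rules. Garg and Psomas (2022) obtain dictatorship results for randomized rules with cardinal utilities and no quotas.

**Contributions.** We consider SD-efficient rules under each of the three incentive notions compared by Aziz (2014).

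We begin with weak SD-strategyproofness. For two agents and $c\ge4$, one agent is a dictator up to a fraction of one object (Theorem 1). The fraction cannot be removed. For any $n\ge2$ and $c\ge4$, it follows that there is a profile at which two agents want the same bundle and one of them receives all of it with probability above one half. Thus approximate fairness fails as well. This also shows that Aziz's multi-unit impossibility does not need neutrality when $c\ge4$.

Next we consider downward lexicographic strategyproofness, for any $n\ge2$ and $c\ge2$. Isolated conflicts between two agents are then settled without a lottery, and one fixed agent wins every such conflict in which he takes part (Theorem 2).

Finally, for any $n$ and $c\ge3$, we show that the SD-efficient and SD-strategyproof rules are exactly the sequential dictatorships (Theorem 3). Determinism is a conclusion of this theorem, and non-bossiness is not assumed.

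## 2 Preliminaries

**Random assignment problem.** There is a set $N$ of $n\ge2$ agents and a set $O$ of $nc$ objects, where $c\ge2$. A *bundle* is a set of $c$ objects. Agent $i$ reports a strict ranking $R_i$ of $O$, whose first $c$ objects form his *favourite bundle* $T_i$. We write $(A,B,\dots)$ for a ranking that lists the objects of $A$, then those of $B$, and so on.

A *random assignment* is a non-negative $n\times nc$ matrix with row sums $c$ and column sums $1$. Row $i$ is agent $i$'s *allocation*. An agent *gets* a set if he receives each of its objects with probability one. A *rule* maps each profile $R$ to a random assignment. It is *anonymous* if permuting the reports permutes the allocations accordingly.

Agent $i$ *SD-prefers* allocation $p$ to $q$ if $p(U)\ge q(U)$ for every initial segment $U$ of $R_i$. The preference is strict if $p\ne q$. He strictly *DL-prefers* (downward lexicographically) $p$ to $q$ if $p$ is larger at his best object on which they differ.

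A *dictator* is an agent who gets his favourite bundle at every profile. In a *sequential dictatorship*, the agents take their $c$ best remaining objects one agent after another. The first agent is fixed, and each later agent is determined by the reports of those before him.

**Envy-freeness.** A rule is *weak SD envy-free* if no agent ever strictly SD-prefers another agent's allocation to his own.

**Economic efficiency.** An assignment is *SD-efficient* if no other assignment is SD-preferred by every agent. A rule is SD-efficient if all its outcomes are. A profile is *perfect* if the favourite bundles are pairwise disjoint. At a perfect profile, SD-efficiency gives everyone his favourite bundle.

In a *picking sequence*, each agent has $c$ turns and takes his best remaining object at each turn. Every SD-efficient assignment is a lottery over outcomes of picking sequences (cf. Brams and King, 2005). Indeed, the Birkhoff–von Neumann theorem writes it as a lottery over deterministic assignments, each of which must be SD-efficient. In such an assignment some agent holds his best object, since otherwise there is a trading cycle. Let him pick it, and repeat with the remaining objects and their holders.

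An object $z$ is *claimed* by a non-empty set $Q$ of agents if fewer than $c|Q|$ objects are ranked above $z$ by at least one member of $Q$. For example, each agent claims every object in his favourite bundle.

**Lemma 1.** *Suppose that $x$, and every object that agent $h$ ranks below $x$, is claimed by some set of agents not containing $h$. Then $h$ has no share of $x$ in any SD-efficient assignment.*

*Proof.* If $h$ is about to pick $x$ in a picking sequence, only these objects remain. Let all other agents take their remaining turns instead. Some object is left, because $h$ still has a turn. But an object cannot be left once the agents claiming it have taken all their turns. ∎

**Strategyproofness.** A rule is *SD-strategyproof* if each agent always SD-prefers the result of reporting truthfully to the result of any other report. It is *DL-strategyproof* if no misreport gives a strictly DL-preferred allocation. It is *weak SD-strategyproof* if no misreport gives a strictly SD-preferred allocation. Each notion implies the next.

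## 3 Weak SD-strategyproofness

**Theorem 1.** *Let $n=2$ and $c\ge4$. Every SD-efficient and weak SD-strategyproof rule has an agent $d$ with the following property. For every report of the other agent and every bundle $T$, some report gives $d$ at least $c-1$ objects of $T$ with certainty, and all of $T$ with positive probability.*

The proof embeds many problems of choosing a point on a line (cf. Moulin, 1980) and compares their solutions.

*Proof.* Describe an assignment by agent 1's allocation $p$. Let $P_1=R_1$, and let $P_2$ be the reverse of $R_2$. Each agent $i$ then compares values of $p$ by stochastic dominance with respect to $P_i$.

*Step 1: a line of outcomes.* Fix a listing $o_1,\dots,o_{2c}$ of the objects, with first half $A$ and second half $B$. Call a ranking *aligned* if it has
$$o_c\succ o_{c-1}\succ\dots\succ o_1\qquad\text{and}\qquad o_{c+1}\succ o_{c+2}\succ\dots\succ o_{2c}.$$
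Its first $c$ objects form a set $W_a=\{o_{a+1},\dots,o_{a+c}\}$, and we call $a\in\{0,\dots,c\}$ its *peak*.

For $t\in[0,c]$, let $p_t(o_s)$ be the length of $[s-1,s]\cap[t,t+c]$. Increasing $t$ within $[s-1,s]$ exchanges $o_s$ for $o_{c+s}$. Hence moving $t$ towards the peak is a strict SD-improvement.

Let $P_1$ and $P_2$ be aligned, with peaks $a$ and $b$. If both rank $x$ above $y$, efficiency excludes having both $p(x)<1$ and $p(y)>0$. So the outcome is some $p_t$, and by efficiency $t$ lies between $a$ and $b$. Two aligned reports with the same peak therefore give SD-comparable outcomes, which must be equal by weak SD-strategyproofness. We may thus write $t=t(a,b)$.

*Step 2: each agent obtains his nearest option.* We claim that

> (N) $t(a,b)$ is the unique point nearest to $a$ among the values $t(a',b)$, and the unique point nearest to $b$ among the values $t(a,b')$.

Let $t=t(a,b)$ and $t'=t(a',b)\ne t$, and suppose that $|t'-a|\le|t-a|$. Unless $a$ lies strictly between them, agent 1 gains by reporting peak $a'$. If $t<a<t'$, let his true ranking be the aligned ranking
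$$(B\cap W_a,\ A\cap W_a,\ B\setminus W_a,\ A\setminus W_a).$$
The vector $p_{t'}-p_t$ does not change sign within any of these four sets. Its totals on them are $a-t$, $-(t'-a)$, $t'-a$ and $-(a-t)$. All its partial sums are therefore non-negative, and again he gains. If $t'<a<t$, exchange $A$ and $B$. The argument for agent 2 is the same.

*Step 3: changing the listing.* Put $\tau=t(0,2)$. Let $C=\{o_3,\dots,o_c\}$ and $D=\{o_{c+3},\dots,o_{2c}\}$, and consider
$$R_1=(C,o_2,o_1,o_{c+1},o_{c+2},D),\qquad R_2=(D,o_1,o_2,o_{c+2},o_{c+1},C).\tag{1}$$
However the agents order $C$ and $D$ internally, efficiency forces an outcome $p_t$ with $0\le t\le2$. Both agents can compare all these outcomes, so the internal orders do not matter and $t=\tau$. Since $c\ge4$, transposing $o_3$ and $o_4$ in the listing leaves $\tau$ unchanged.

Now rotate the listing to $o_2,\dots,o_{2c},o_1$, and denote its values by $\hat t$ and $\hat\tau$. An aligned ranking that starts with $o_{c+1}$ and ends with $o_1$ is aligned for both listings. Hence
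$$\hat t(a-1,b-1)=t(a,b)-1\qquad(a,b\ge1).\tag{2}$$

We cannot have $\tau=\hat\tau=1$. By (N), the first equality gives $t(1,2)=1$ and the second gives $\hat t(0,1)=1$, contrary to (2). In (1), the agents receive $2-\tau$ and $\tau$ units of $\{o_1,o_2\}$, and the family of profiles (1) is symmetric in the agents. After renaming the agents, we may therefore assume that $\tau<1$ for some listing.

*Step 4: propagation.* Take a listing with $\tau<1$. By (N), $t(0,1)<1$. If $2\le b<c$ and $t(0,b)<1$, then every point of $[1,b+1]$ is nearer to $b$ than $t(0,b)$ is, so $t(0,b+1)<1$. Thus $t(0,b)<1$ for all $b\ge1$, and by (N) these values all equal $\tau$.

Applying (N) to agent 1 gives $t(1,3)-1<1-t(0,3)$. By (2), this says
$$\tau+\hat\tau<1.\tag{3}$$
So the property $\tau<1$ is preserved by the rotation and by an adjacent transposition. These generate all permutations, and therefore $\tau<1$ for every listing.

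Given $R_2$ and $T$, let agent 1 report $(T,O\setminus T)$, ordering each part as $P_2$ does. Both rankings are aligned for a listing with $A=T$, and agent 1 has peak $0$. The outcome is $p_t$ with $t<1$, as required. ∎

**Corollary 1.** *Let $n\ge2$ and $c\ge4$. For every SD-efficient and weak SD-strategyproof rule, there is a profile at which two agents have the same favourite bundle, and one of them gets $c-1$ of its objects and receives the last with probability above $1/2$. The rule is neither weak SD envy-free nor anonymous.*

*Proof.* Give $n-2$ agents disjoint favourite bundles, which the other two rank last in a fixed order. Every picking sequence gives these agents their favourite bundles, so we may assume $n=2$.

By (3), some listing has $\tau<1/2$. Take peaks $0$ and $c$. Both agents have favourite bundle $A$, the outcome is $p_\tau$, and agent 2 strictly SD-prefers agent 1's allocation. If the two reports are exchanged, the last paragraph of the proof above still gives agent 1 at least $c-1$ objects of $A$. This violates anonymity. ∎

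Theorem 1 cannot be strengthened to exact dictatorship.

**Example 1.** Let $n=2$ and $0<\theta<1/2$. Give $T_1$ to agent 1. Let $x$ be agent 2's best object in $T_1$, and let $y$ be his worst object outside $T_1$. If he prefers $x$ to $y$, exchange them with probability $\theta$.

Agent 2 chooses his best exchange and cannot manipulate. The outcome depends on agent 1's report only through $T_1$. Reporting another bundle gives him at most $c-1+\theta<c-\theta$ units of $T_1$. So the rule is weak SD-strategyproof.

Without an exchange, the outcome is that of a dictatorship. With one, it arises as follows. Agent 2 eats down his ranking until he has $\theta$ of $x$, agent 1 eats the rest of $T_1$, agent 2 completes his quota, and agent 1 takes what is left. Each agent always eats his best available object, so the outcome is SD-efficient (Bogomolnaia and Moulin, 2001; Kojima, 2009).

## 4 DL-strategyproofness

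Given the others' reports, an agent *can secure* a set if he gets it under some report. He is *excluded* from it if no report gives him any share of it.

**Theorem 2.** *Let $n\ge2$ and $c\ge2$. Every SD-efficient and DL-strategyproof rule has an agent $d$ who can secure any other agent's favourite bundle whenever the other agents' favourite bundles are pairwise disjoint.*

Fix such a rule. Let $U\subseteq V$ be initial segments of an agent's report, with $U$ possibly empty, and suppose that he has no share of $U$. DL-strategyproofness has two immediate consequences, which we use without comment:

- He is excluded from $U$.
- If he can secure $V\setminus U$, then he gets it.

### 4.1 Two agents

**Proposition 1.** *For $n=2$ and $c\ge2$, every SD-efficient and DL-strategyproof rule has a dictator.*

*Proof.* A *conflict over $x$* is a profile with $T_1=P\cup\{x\}$ and $T_2=Q\cup\{x\}$, where $P$ and $Q$ are disjoint, and both agents rank the remaining object $y$ next. By Lemma 1, agent 1 gets $P$ and agent 2 gets $Q$. Agent 1 also receives some share $\alpha$ of $x$ and $1-\alpha$ of $y$. By strategyproofness, $\alpha$ does not depend on the orders within $T_1$, $T_2$, $P$ and $Q$.

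Every report with $x$ in its favourite bundle occurs in a conflict over $x$. Against that report, the other agent receives his conflict share of $x$ whenever he ranks $x$ first.

For distinct objects $x$ and $b$, let $E(x,b)$ state that $\alpha=0$ in every conflict over $b$ with $x\in P$. Suppose that $\alpha<1$ in a conflict over $x$, and let $b\in Q$. Take $R_2$ from this conflict, with $b$ first. Take $R_1$ from any conflict over $b$ with $x\in P$, with $x$ first. At $(R_1,R_2)$, agent 2 has a share of $x$. By efficiency, agent 1 has no share of $b$. This proves $E(x,b)$.

It follows that $E(x,b)$ implies $E(b,u)$ for every $u\notin\{x,b\}$. With a fourth object $v$, we obtain $E(u,v)$, $E(v,b)$ and $E(b,x)$. These implications lead from one ordered pair to all others. Hence $\alpha$ is always $0$ or always $1$. In either case, one agent is always excluded from the other's favourite bundle. ∎

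In a subproblem, reports also rank objects outside the subproblem. This extra information cannot change the dictator.

**Observation 1.** *Fix the reports outside a set $S$ of at least two agents. Let each member of $S$ choose from a set of reports that induces every ranking of $W\subseteq O$, and suppose that $S$ always shares exactly $W$. If all SD-efficient and DL-strategyproof rules for $|S|$ agents have a dictator, then one member of $S$ always gets his $c$ best objects in $W$. The same holds for SD-strategyproofness.*

*Proof.* Selecting one report for each member and each ranking of $W$ defines a rule on $W$, which has a dictator. Two selections that differ in one report agree on some profile at which all members rank $W$ identically, so they have the same dictator. Such changes connect all selections. ∎

### 4.2 Perfect profiles

Let $R$ be perfect, and fix all reports except those of $i$ and $j$. Whenever both rank $T_i\cup T_j$ first, every picking sequence gives them exactly this set. By Proposition 1 and Observation 1, one of them dictates in this subproblem. We write $i\rhd j$ if it is $i$. This relation does not depend on the reports of $i$ and $j$.

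**Lemma 2.** *If $i\rhd j$ at $R$, then $j$ is excluded from $T_i$ at $R_{-j}$, and $i$ can secure $T_j$ at $R_{-i}$.*

*Proof.* Let $j$ report $(T_i,T_j,\dots)$. Then $i$ can secure $T_i$, so he gets it with $R_i$. Hence $j$ is excluded from $T_i$.

Now let $i$ report $(T_j,T_i,\dots)$ against $R_{-i}$. The first part, applied with the two favourite bundles exchanged, excludes $j$ from $T_j$. Consider a picking sequence in the resulting lottery. Before $j$'s first turn, every agent picks from his reported favourite bundle. At that turn nothing in $T_j$ remains, so $i$ has taken all of it. ∎

**Lemma 3.** *Let $R$ and $R'$ be perfect profiles that agree outside $\{i,k\}$. Suppose that $R_k$ and $R'_k$ have a common non-empty initial segment $P\subseteq T_k\cap T'_k$, and that a third agent $j$ ranks $T_i\cup T_j$ first. If $i\rhd j$ at $R$ and $j\rhd i$ at $R'$, then $k\rhd i$ at both profiles.*

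*Proof.* Let $i$ report $(T_j,P,\dots)$. Against $R_{-i}$ he gets $T_j$. Agent $j$ can secure $T_i$ by making the profile perfect, so he gets $T_i$. By efficiency, $k$ gets $T_k$. Therefore $k$ also gets $P$ when he reports $R'_k$.

Against $R'_{-i}$, agent $i$ thus has no share of $T_j\cup P$ and is excluded from $P$. He cannot secure $T'_k$, so $k\rhd i$. ∎

Fix three agents $i,j,k$ and reports of the others with disjoint favourite bundles. Let $V$ be the remaining $3c$ objects. For a report $R_k$ with $T_k\subseteq V$, let $e_k(R_k)$ be the winner under $\rhd$ between $i$ and $j$. Define $e_i$ and $e_j$ likewise. For a partition of $V$ into bundles $A,B,C$, write $ACB$ for $(A,C,B,\dots)$, with a fixed order within each part.

**Lemma 4.** *Let $i$ and $j$ report $ACB$, let $T_k=C$, and put $w=e_k(R_k)$. If $e_w(ACB)=k$, then $k$ gets $C$. Otherwise he has no share of $A\cup C$.*

*Proof.* Let $\ell$ be the other agent in $\{i,j\}$. By Lemma 2, $w$ gets $A$. If $e_w(ACB)=\ell$, then $\ell$ can secure $C$ and gets it. Otherwise $\ell$ is excluded from $C$ and can secure $B$. He gets $B$, and efficiency gives $C$ to $k$. ∎

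**Lemma 5.** *Suppose that, at a perfect profile, $k$ can reverse the relation between $i$ and $j$ without changing $T_k$. Then $k\rhd i$ and $k\rhd j$.*

*Proof.* Say that $k$ *pivots at $C$* if $e_k$ takes both values on reports with favourite bundle $C$. Pivoting has two consequences for every partition of $V\setminus C$ into bundles $A$ and $B$:

(i) Both $e_i$ and $e_j$ equal $k$ on $ABC$ and on $BAC$, by Lemma 3.

(ii) $e_i(ACB)=k$ if and only if $e_j(ACB)=k$. This follows from Lemma 4, since $k$ gets $C$ under all reports with favourite bundle $C$ or under none.

Let $(T_i,T_j,T_k)=(A,B,C)$. Suppose that $k$ pivots at $C$ but $i\rhd k$. Since $e_j(BAC)=k$, agent $j$ pivots at $B$. Then (i), applied to $j$, gives $e_i(ACB)=j$. By (ii), $e_j(ACB)=i$.

Since $e_i(ABC)=e_j(ABC)=k$, both $i$ and $j$ pivot at $A$. By (i), $e_k(BCA)$ equals both $i$ and $j$, a contradiction. So $k\rhd i$, and symmetrically $k\rhd j$. ∎

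**Lemma 6.** *Let $d\in S\subseteq N$. If $d\rhd j$ for all other $j\in S$ at one perfect profile, then this holds at every perfect profile with the same reports outside $S$.*

*Proof.* By Lemma 5, the property survives any change of report within $S$ that preserves favourite bundles.

Suppose that $d$ and another $k\in S$ exchange one object between their favourite bundles. We may first arrange that every other $j\in S$ ranks $T_d\cup T_j$ first. We may also let $k$ rank his $c-1$ retained objects first, before and after the exchange. The relation $d\rhd k$ is unaffected, so by Lemma 3 every relation $d\rhd j$ survives. Exchanges with $d$ connect all partitions into favourite bundles. ∎

*Proof of Theorem 2.* Suppose that three agents form a cycle under $\rhd$ at some perfect profile, and fix the other reports. By Lemma 6, they form a cycle at every perfect profile with these reports. A change involving only two of the three preserves the relation between those two, and hence the direction of the cycle. So the cycle is always the same.

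Let all three report $ACB$. If one of them switches to $CAB$, Lemma 4 gives him no share of $A\cup C$. Thus all three are excluded from $A\cup C$. But every picking sequence gives them all of $V$, a contradiction.

Hence $\rhd$ is transitive, and at any given perfect profile some agent $d$ beats all others. By Lemma 6, he does so at every perfect profile. Lemma 2 completes the proof. ∎

## 5 SD-strategyproofness

**Theorem 3.** *Let $n\ge2$ and $c\ge3$. A random assignment rule is SD-efficient and SD-strategyproof if and only if it is a sequential dictatorship.*

Fix an SD-efficient and SD-strategyproof rule, and let $d$ be the agent from Theorem 2. Until the final proof, a *profile* lists the reports of the agents other than $d$. It is *good* if $d$ can secure every bundle, and *bad* otherwise. We will show that every profile is good.

Given the others' reports, let $r_i(U)$ be the largest total share of $U$ that agent $i$ can obtain. He obtains it whenever $U$ is an initial segment of his report. If $U$ is the set he ranks above $x$, his share of $x$ is therefore
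$$r_i(U\cup\{x\})-r_i(U).\tag{4}$$
Moving $x$ up cannot reduce this share. Indeed, the report $(U,z,x,\dots)$ obtains $r_i(U)$ from $U$ and at most $r_i(U\cup\{x\})$ from $U\cup\{x\}$.

### 5.1 Transferring goodness

The next lemma uses an alternating sum of the kind that Walker (1980) used to study budget balance.

**Lemma 7.** *Let $x$ be an object and $K$ a non-empty set of agents other than $d$. Let each $i\in K$ have a second report with the same set of objects above $x$ as $R_i$. Let $R^J$ be the profile at which exactly the agents in $J\subseteq K$ use their second reports. Suppose that, whatever $d$ reports, no agent outside $K\cup\{d\}$ has a share of $x$ at any $R^J$. If $R^J$ is good for every $J\ne\emptyset$, then $R$ is good.*

*Proof.* Fix $d$'s report, and sum each agent's share of $x$ at $R^J$ with sign $(-1)^{|J|}$. By (4), the sum vanishes for every member of $K$. The shares always total one, so the sum also vanishes for $d$. Consequently, at $R$, agent $d$ gets $x$ if $x\in T_d$ and has no share of it otherwise.

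For $|U|=c-1$ and distinct $x,y\notin U$, this gives
$$r_d(U\cup\{y\})=r_d(U\cup\{y,x\})\ge r_d(U\cup\{x\})=r_d(U)+1.$$
Since moving an object up does not reduce its share, $d$ can secure every bundle avoiding $x$. He secures a bundle containing $x$ by ranking it first, with $x$ in position $c$. ∎

Call a profile *separated* if its favourite bundles are disjoint and every agent ranks the remaining bundle $F$ directly after his own.

**Proposition 2.** *Every separated profile is good.*

*Proof.* Otherwise choose a separated profile and a bundle $T$ that $d$ cannot secure, with $|T\setminus F|$ minimal. He can secure $F$, so there are an agent $k\ne d$ and objects $x\in T\cap T_k$ and $z\in F\setminus T$.

Let $k$ move $x$ to position $c$, and let $d$ report $(T\setminus\{x\},x,z,\dots)$. By minimality, both before and after the move, $d$ gets $T\setminus\{x\}$ and one unit from $\{x,z\}$. Agent $k$'s total share of $T_k$ is unchanged. By Lemma 1, no third agent has a share of $T_k$. So $d$'s share of $x$ is unchanged, and he still cannot secure $T$.

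More generally, suppose that the favourite bundles are disjoint and $d$ cannot secure $T$. Let an agent $h$ change his report while preserving the set above each object of $T_h\setminus T$. Suppose that no third agent has a share of these objects before or after the change. Then $d$ still cannot secure $T$. Otherwise the report $(T,T_h\setminus T,\dots)$ would give him no share of $T_h\setminus T$ after the change, and by (4) none before it. Before the change we would then have $r_d(T)=r_d(T\cup T_h)=c$, by Theorem 2.

Now make the following changes, one agent at a time:

1. Agent $k$ moves $z$ to position $c+1$. Every other agent puts $z$ last within $F$ and $x$ directly after it.
2. Agent $k$ swaps $x$ and $z$.
3. Every other agent swaps $z$ and $x$.

Lemma 1 shows that the preceding paragraph applies to each change. We reach a separated profile whose remaining bundle is $(F\setminus\{z\})\cup\{x\}$, and $d$ still cannot secure $T$. This contradicts minimality. ∎

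### 5.2 Arbitrary profiles

Let $H\subseteq N\setminus\{d\}$. A profile is *$H$-anchored* if the agents in $H$ have distinct first objects, called *anchors*, and every agent ranks all anchors other than his own last.

**Observation 2.** *If a member of $H$ changes his report, keeping his anchor first and the profile $H$-anchored, then goodness is unaffected.*

This follows from Lemmas 1 and 7, with $x$ equal to his anchor.

**Proposition 3.** *If $c\ge3$, every profile is good.*

*Proof.* Suppose not, and take a bad $H$-anchored profile with $|H|$ maximal. Let $M=N\setminus(H\cup\{d\})$. If $M$ were empty, Observation 2 would turn this profile into a bad separated one. So $M\ne\emptyset$.

Keep all anchors in their positions, and regard reports as rankings of the set $O'$ of other objects. Then $|O'|>c|M|$, and goodness depends only on the reports of $M$. From now on, profiles list only these reports.

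Choose $k\in M$, and let $a$ be his first object. Among bad profiles at which $k$ ranks $a$ first, choose $R$ to maximize the sum of the positions of $a$. If everyone else in $M$ ranked $a$ last, we could make the members of $H$ do so too, and enlarge $H$ by $k$. So some $\ell\in M\setminus\{k\}$ ranks an object $w$ directly below $a$.

*The invariants.* We maintain a bad profile $R$ and a set $L\subseteq M$ of *frozen* agents. Each frozen agent has a designated swap of two adjacent objects in his report. We also maintain a set $Q\subseteq L$ and sets of objects $Z$, $X$ and $B$. The sets $Z$ and $X$ are disjoint, $a\in Z$, and $B$ contains $Z\cup X$ and all objects in designated swaps.

A profile is *admissible* if the frozen agents report as in $R$, agent $k$ ranks $a$ first, and nobody ranks an object of $Z$ higher than in $R$. We require:

(a) Performing any non-empty set of designated swaps in an admissible profile gives a good profile.

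(b) No designated swap involves an object of $X$. Whichever swaps are performed, $k$ ranks $a$ first, and every other object of $Z\cup X$ is claimed by a set of frozen agents.

(c) All agents in $Q$ rank $O'\setminus B$ as $\ell$ does.

(d) The quantity $\Psi=c|Q|+2|X|-|B|$ is at least $1$, and at least $2$ if $k\notin L$.

Initially $L=Q=\{\ell\}$, with the swap of $a$ and $w$. Let $z$ be $\ell$'s best object other than $a$ and $w$. Put $Z=\{a\}$, $X=\{z\}$ and $B=\{a,w,z\}$. Then (a) holds by the choice of $R$, and (c) is trivial. Conditions (b) and (d) hold because $c\ge3$.

We show that one more agent can always be frozen. This is impossible, since $M$ is finite.

*Making $X$ non-empty.* If $X=\emptyset$, then (d) gives $|B|<c|Q|<|O'|$. By (c), $\ell$'s best object outside $B$ is claimed by $Q$, whichever swaps are performed. Add it to $X$ and $B$. All invariants are preserved.

*Finding an agent.* Choose $x\in X$, and call the objects of $Z\cup X$ *safe*. An unfrozen agent is *exposed* if he ranks an unsafe object below $x$. His report is *tidy* if:

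- above $x$, the objects outside $B$ come first, except that $k$ keeps $a$ at the top; and
- below $x$, the unsafe objects come first, in $\ell$'s order.

Any unfrozen report can be made tidy without changing the set above $x$ and without raising a safe object.

Choose a bad admissible profile $R^*$ that maximizes the sum of the positions of $x$ and, subject to this, the number of tidy unfrozen reports. We claim that some exposed agent is tidy.

Suppose not. Apply Lemma 7 to the frozen and the exposed agents, whose second reports are obtained by swapping and by tidying, respectively. A profile in which some swap is performed is good by (a). A profile in which some reports are tidied and no swap is performed is good by the choice of $R^*$. Let the members of $H$ rank $x$ last in $O'$. By (b) and Lemma 1, neither they nor the remaining members of $M$ have a share of $x$. So $R^*$ is good, a contradiction.

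*Freezing the agent.* Let $j$ be exposed and tidy at $R^*$. The object $y$ that he ranks directly below $x$ is unsafe. Let $Y$ consist of the objects of $T_j\setminus B$ that he ranks above $x$. Make the following updates:

- Replace $R$ by $R^*$, and freeze $j$ with the swap of $x$ and $y$.
- Move $x$ from $X$ to $Z$, add $Y$ to $X$, and add $Y\cup\{y\}$ to $B$.
- If every object that $j$ ranks above $x$ is now in $B$, add $j$ to $Q$.

For (a), note that a newly admissible profile was admissible before, with or without $j$'s swap. Performing any old swap therefore gives a good profile. Performing only $j$'s swap makes the sum of the positions of $x$ larger than at $R^*$, so this also gives a good profile.

For (b), the objects of $Y$ occur in no swap and lie in $T_j$. Also $y\notin X$, the new swap does not involve $a$, and the earlier claims are unaffected. Condition (c) follows from tidiness.

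For (d), the quantity $2|X|-|B|$ changes by at least
$$2(|Y|-1)-(|Y|+1)=|Y|-3.$$
If $j$ joins $Q$, then $\Psi$ gains a further $c\ge3$ and does not decrease. Otherwise tidiness gives $|Y|=c$ when $j\ne k$, and $|Y|=c-1$ when $j=k$. So $\Psi$ can decrease only when $k$ is frozen, and then by at most one. All invariants are preserved, which completes the contradiction. ∎

*Proof of Theorem 3.* By Proposition 3, every SD-efficient and SD-strategyproof rule has a dictator. Fix his report. The other agents always share the remaining objects, so by Observation 1 one of them always gets his $c$ best among these. Fix that agent's report as well, and continue. This describes a sequential dictatorship.

Conversely, in a sequential dictatorship an agent's report does not affect the set from which he chooses, so the rule is SD-strategyproof. An assignment that everyone SD-prefers to its outcome must give the first agent the same bundle, then the second, and so on. So the rule is SD-efficient. ∎

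## 6 Conclusions

| Incentive requirement | Range | Consequence for SD-efficient rules |
|---|---|---|
| weak SD-strategyproof | $n=2$, $c\ge4$ | one agent can obtain any bundle up to a fraction of one object |
| weak SD-strategyproof | $n\ge2$, $c\ge4$ | neither weak SD envy-free nor anonymous |
| DL-strategyproof | $n=2$, $c\ge2$ | dictatorship |
| DL-strategyproof | $n\ge2$, $c\ge2$ | one agent can take any of the others' favourite bundles when these are disjoint |
| SD-strategyproof | $n\ge2$, $c\ge3$ | sequential dictatorship |

*Table 1: Summary of the results.*

In the ranges shown in Table 1, relaxing exact fairness opens up little. An SD-efficient rule with any of the three incentive properties must sometimes give almost an entire contested bundle to one agent. Under SD-strategyproofness with $c\ge3$, it cannot use a lottery at all.

Our proofs do not cover $c\in\{2,3\}$ in Theorem 1, or $c=2$ with $n\ge3$ in Theorem 3. We also do not know whether DL-strategyproofness suffices for Theorem 3 when $n\ge3$. Aziz's (2014) question of whether ex post efficiency, SD envy-freeness and weak SD-strategyproofness are compatible is not settled here.
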